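# Tight limits on the speedup of Asynchronous Markov Chain Monte Carlo with shared memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Any Markov Chain Monte Carlo (MCMC) method can be run asynchronously by letting threads read a shared state, advance it, and write it back. Terenin and Xing proved that this converges, but did not study how much the extra threads gain. We determine the gain up to constant factors, for the best estimator that can be built from the output. Suppose that $m$ threads take random step times of mean one and pause for a time $\delta$ between a write and the next read. On reversible chains with autocorrelation time at most $\tau$, the minimax speedup over one sequential chain has order $\min\{m,\,1+(m+1/\delta)/\tau\}$. It is at most $1+o(1)$ when $m$ and $1/\delta$ are small compared with $\tau$. Planning the schedule helps only to a limited extent: with $r$ shared registers and timing noise $\sigma$, the best timetable has speedup of order $\min\{m,\,r/\sigma+m/\tau\}$. Both results follow from a new lower bound for estimation from Markov chains indexed by trees.

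## 1 Introduction

MCMC is expensive when the chain mixes slowly, which is also when parallel hardware is most wanted. Asynchronous execution is an attractive way to use such hardware, because no thread waits for another.

Theory for asynchronous MCMC has mostly concerned correctness and Gibbs sampling. Johnson et al. [5] exhibited Gaussian targets on which asynchronous Gibbs sampling diverges, Terenin et al. [11] proposed a correction, and De Sa et al. [3] bounded bias and mixing time under Dobrushin's condition. Terenin and Xing [12] treated an arbitrary kernel. They proved convergence when threads read and write the entire state with bounded delays.

The output of their algorithm is a Markov chain indexed by a tree [2]. Rohe [10] computed the variance of averages over such trees and showed that branching can inflate it severely. This does not settle the question of speedup, because Roch and Rohe [9] showed that generalized least squares can undo the inflation. For a fixed finite chain on a binary tree, their estimator has variance inversely proportional to the number of vertices. For a single eigenfunction, branching costs it nothing. Pozza and Zanella [8] proved limits on parallel speedup for multiproposal samplers, through the spectral gap of the resulting chain. We know of no earlier bound on the speedup of the algorithm in [12].

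We prove matching upper and lower bounds on that speedup. Our main tool bounds the performance of every estimator, generalized least squares included, in terms of the number of writes that have distant descendants. We control this number by following threads backward in time, as in coalescent theory [7] and the study of particle filter genealogies [4]. We do so first for threads that run freely, and then for arbitrary timetables with noise, a model inspired by Aspnes [1].

Throughout, timing is independent of the sampled values. The results do not cover coordinatewise updates, or parameter servers that accept messages according to their contents.

## 2 The speedup of Asynchronous MCMC

We first specify the chains and the algorithm.

**Definition 1.** Let $\tau\ge3$ and $\rho=(\tau-1)/(\tau+1)$. The class $\mathscr C_\tau$ consists of the triples $(P,\pi,f)$ in which $P$ is a $\pi$-reversible Markov kernel on $[0,1)$, the norm of $P$ on mean-zero functions in $L^2(\pi)$ is at most $\rho$, and $\operatorname{Var}_\pi f\le1$.

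Any uncountable standard Borel space could replace $[0,1)$. The number $\tau$ is the largest integrated autocorrelation time in the class, so averaging $t$ sequential steps gives worst-case mean squared error asymptotic to $\tau/t$.

**Algorithm 2** (Terenin and Xing [12]). A shared register initially holds $X_0\sim\pi$. Each of $m$ threads repeats the following, using its own random numbers.

1. Read the register, obtaining $x$.
2. Draw $x^*\sim P(x,\cdot)$.
3. Overwrite the register with $x^*$.

A step $v$ reads at time $R_v$ and writes $X_v$ at time $W_v$. These times form the *schedule*. The writes in $(0,t]$, together with a root $0$, form a tree $T_t$. The parent $p(v)$ is the write that step $v$ read, and a read preceding the first write returns the root. Let $d$ denote distance in this tree.

Consider weights $w_v$ that depend only on the schedule and sum to one. Let $\nu_f$ be the spectral measure of $f-\pi(f)$. By reversibility, $f(X_u)$ and $f(X_v)$ have covariance $\int\lambda^{d(u,v)}\nu_f(\mathrm d\lambda)$ given the schedule [10]. The weighted average $\sum_vw_vf(X_v)$ therefore has mean squared error

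$$
\mathbb E\int Q_w(\lambda)\,\nu_f(\mathrm d\lambda),\qquad Q_w(\lambda)=\sum_{u,v}w_uw_v\lambda^{d(u,v)}. \tag{1}
$$

For nonnegative weights, this is at most $\mathbb EQ_w(\rho)$ on $\mathscr C_\tau$.

**Definition 3.** An *estimator* is any measurable function $\hat\theta$ of the schedule and of $(X_v,f(X_v))_{v\in T_t}$. It may depend on $\pi$ and $\tau$, but has no further access to $P$ or $f$. Put

$$
\mathcal E_t=\inf_{\hat\theta}\sup_{\mathscr C_\tau}\mathbb E\big(\hat\theta-\pi(f)\big)^2,\qquad
S_-=\liminf_{t\to\infty}\frac{\tau}{t\,\mathcal E_t},\qquad
S_+=\limsup_{t\to\infty}\frac{\tau}{t\,\mathcal E_t}.
$$

We call $S_-$ and $S_+$ the lower and upper *speedup*.

The estimator sees every value that was computed, including those overwritten before any thread read them.

### 2.1 Speedup and the survival of writes

**Definition 4.** Let $n_t(L)$ count the non-root vertices of $T_t$ that have a descendant $L$ generations below them. Thus $n_t(0)$ counts all writes. A schedule has *profile* $(k,N)$, with $k>0$ and $N\ge0$, if

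$$
\limsup_{t\to\infty}\frac{\mathbb En_t(L)}t\le k+\frac N{L+1}\qquad\text{for every integer }L\ge0.
$$

Informally, at most $k$ lines of computation persist, and the others die out on the time scale $N$.

**Theorem 5.** There is an absolute constant $C$ such that every schedule with profile $(k,N)$ satisfies

$$
S_+\le\big(1+C\sqrt\varepsilon\big)\Big(k+\frac{3N}{\varepsilon\tau}\Big)\qquad\text{for all }0<\varepsilon\le\tfrac12.
$$

*Proof.* See Appendix A. The hard instance is a Gaussian autoregression with $O(\log\tau)$ coordinates at geometrically spaced time scales. The faster coordinates mask what short branches would otherwise reveal about the slower ones. ∎

Taking $N=0$ and $\varepsilon\to0$ gives $S_+\le k$. Together with (1), this shows that $m$ independent chains running at unit rate have speedup exactly $m$.

A single time scale could not give Theorem 5. If $f-\pi(f)$ is an eigenfunction with known eigenvalue $\rho$, then the variables $(f(X_v)-\rho f(X_{p(v)}))/(1-\rho)$ are uncorrelated, with mean $\pi(f)$ and variance at most $\tau$. Averaging them gives linear speedup on every tree, as in [9]. This estimator uses negative weights. Without them, the obstruction applies to each chain and observable separately.

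**Proposition 6.** Let $P$ be reversible with nonnegative spectrum. Let $\operatorname{Var}_\pi f=1$ and $\tau_f=\int\frac{1+\lambda}{1-\lambda}\nu_f(\mathrm d\lambda)<\infty$. Under a schedule with profile $(k,N)$, any averages with nonnegative weights as in (1) satisfy

$$
\liminf_{t\to\infty}\ t\,\operatorname{Var}\Big(\sum_vw_vf(X_v)\Big)\ge\frac{\tau_f}{e^2\,(k+3N/\tau_f)}.
$$

*Proof.* See Appendix A. ∎

### 2.2 Threads that run freely

We now let each thread proceed at its own pace.

**Definition 7.** Let $g$ be a probability density with mean one, supported on $[a,b]$ with $a>0$, and satisfying $0<g_-\le g\le g_+$ there. Let $0<\delta\le\min\{a/4,(b-a)/8\}$. In the *free-running schedule*, the durations $W_v-R_v$ are independent with density $g$, and each thread reads at time $\delta$ after its own previous write. The write times of the $m$ threads are independent stationary renewal processes.

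Delays are bounded in this schedule, so the convergence theorem of [12] applies to it.

**Theorem 8.** Let $x=(m+1/\delta)/\tau$. There are constants $c,C>0$, depending only on $g$, such that the free-running schedule satisfies

$$
c\min\{m,\,1+x\}\le S_-\le S_+\le\min\big\{m,\ 1+C(x^{1/3}+x)\big\}.
$$

*Proof.* See Appendix B. We show that the schedule has profile $(1,C(m+1/\delta))$. The lower bound is attained by averaging either all writes or a single line of descent. ∎

If $\delta$ were zero, every thread would read its own write and the speedup would be $m$. A very short pause destroys this. When $m$ and $\tau$ are large, linear speedup requires $\delta=O(1/(m\tau))$. When $m\ll\tau$ and $\delta\gg1/\tau$, the whole output is asymptotically worth no more than one sequential chain. When $m$ exceeds both $\tau$ and $1/\delta$, it takes on the order of $\tau$ threads to do the work of one independent chain. We do not claim that the exponent $1/3$ is sharp.

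### 2.3 Threads that follow a timetable

One could try to improve Algorithm 2 by planning when the threads act, or by adding registers. With perfect clocks, time slots let $m$ independent chains share one register. We ask how much of this survives a small amount of noise.

**Definition 9.** Let $1\le r\le m$ and $0<\sigma\le1$. There are $r$ registers, each initially holding $X_0$. A *$\sigma$-noisy timetable* fixes the distinct times of all writes, and the registers that each step reads and writes. The steps of a thread do not overlap. The read times are independent, and $R_v$ has a density at most $1/\sigma$ supported in $[W_v-3,W_v-1]$.

**Theorem 10.** There are absolute constants $c,C>0$ such that every $\sigma$-noisy timetable satisfies

$$
S_+\le C\min\Big\{m,\ \frac r\sigma+\frac m\tau\Big\},
$$

and some $\sigma$-noisy timetable satisfies $S_-\ge c\min\{m,\ r/\sigma+m/\tau\}$.

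*Proof.* See Appendix C. A birthday argument gives the profile $(Cr/\sigma,Cm)$ for every timetable. ∎

Thus, at a fixed noise level, linear speedup on slowly mixing chains requires a number of registers proportional to the number of threads. That is the memory used by independent chains.

## References

[1] J. Aspnes. Fast deterministic consensus in a noisy environment. *Journal of Algorithms* 45, 2002.

[2] I. Benjamini and Y. Peres. Markov chains indexed by trees. *Annals of Probability* 22, 1994.

[3] C. De Sa, K. Olukotun, and C. Ré. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. *ICML*, 2016.

[4] P. E. Jacob, L. M. Murray, and S. Rubenthaler. Path storage in the particle filter. *Statistics and Computing* 25, 2015.

[5] M. Johnson, J. Saunderson, and A. Willsky. Analyzing Hogwild parallel Gaussian Gibbs sampling. *NIPS*, 2013.

[6] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

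[7] J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications* 13, 1982.

[8] F. Pozza and G. Zanella. On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

[9] S. Roch and K. Rohe. Generalized least squares can overcome the critical threshold in respondent-driven sampling. arXiv:1708.04999.

[10] K. Rohe. Network driven sampling; a critical threshold for design effects. arXiv:1505.05461.

[11] A. Terenin, D. Simpson, and D. Draper. Asynchronous Gibbs sampling. arXiv:1509.08999.

[12] A. Terenin and E. P. Xing. Techniques for proving asynchronous convergence results for Markov chain Monte Carlo methods. arXiv:1711.06719.

## Appendix A: proofs of Theorem 5 and Proposition 6

For a function $\varphi$ on $T_t$, put $\Delta\varphi(v)=\varphi(v)-\varphi(p(v))$ and $\Delta\varphi(0)=0$. For a *rate* $s>0$, define

$$
\|\varphi\|_s^2=\varphi(0)^2+\sum_{v\ne0}\frac{(s\varphi(v)+\Delta\varphi(v))^2}{s^2+2s}.
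$$

Let $\lambda=1/(1+s)$. Define a linear map $Z=A\xi$ by $Z_0=\xi_0$ and $Z_v=\lambda Z_{p(v)}+\sqrt{1-\lambda^2}\,\xi_v$. Then $AA^\top=(\lambda^{d(u,v)})_{u,v}$ and $\|\varphi\|_s=|A^{-1}\varphi|$. Cauchy–Schwarz gives

$$
\Big|\sum_vw_v\varphi(v)\Big|\le\|\varphi\|_s\,Q_w(\lambda)^{1/2}. \tag{2}
$$

Let the *core* $T(s)$ consist of the root and the $n_t(\lfloor1/s\rfloor)$ vertices counted in Definition 4. It is closed under taking parents, and every vertex lies within distance $1/s$ of it. Its expected size is at most $(k+Ns)t+o(t)$.

**Lemma 11.** Let $s_0=1/\rho-1$ and $M=k+3N/(\varepsilon\tau)$. There are $O(\log\tau)$ rates $r_i\ge s_0$ and numbers $c_i>0$, none depending on $t$ or on the realized tree, and functions $\varphi_i$ on $T_t$, such that

$$
\sum_i\varphi_i\equiv1,\qquad
\limsup_{t\to\infty}\frac\tau t\,\mathbb E\|\varphi_i\|_{r_i}^2\le c_i^2,\qquad
\sum_ic_i\le(1+C\sqrt\varepsilon)\sqrt M.
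$$

*Proof.* Note that $s_0/(s_0+2)=1/\tau$ and $s_0\le3/\tau$. For $j\ge1$, put $s_j=24^{j-1}s_0/\varepsilon$ and $n_j=n_t(\lfloor1/s_j\rfloor)$. Then

$$
\mathbb En_j\le24^{j-1}Mt+o(t).
$$

Call a function $e$ *$(\alpha,s)$-smooth* if $|\Delta^ie|\le\alpha s^i$ everywhere for $i=0,1,2$.

*Basic step.* Take a function $e$, distinct rates $s,\tilde s$, and a core $T(s')$. On the core, define $\varphi,\tilde\varphi$ by

$$
\varphi+\tilde\varphi=e,\qquad s\varphi+\tilde s\tilde\varphi=-\Delta e.
$$

Outside the core, set $\varphi(v)=\varphi(p(v))/(1+s)$ and $\tilde\varphi(v)=\tilde\varphi(p(v))/(1+\tilde s)$. There $\Delta\varphi=-s\varphi$ and $\Delta\tilde\varphi=-\tilde s\tilde\varphi$, so only the core contributes to $\|\varphi\|_s$ and $\|\tilde\varphi\|_{\tilde s}$.

The identity $\Delta(\varphi+\tilde\varphi)=-s\varphi-\tilde s\tilde\varphi$ holds at every vertex. The residual $e'=e-\varphi-\tilde\varphi$ vanishes on the core, as do its differences. Outside the core,

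$$
\Delta^2e'=\Delta^2e-s^2\varphi-\tilde s^2\tilde\varphi. \tag{3}
$$

Suppose that (3) is bounded in absolute value by $H$. Summing twice along paths from the core, which have length at most $1/s'$, shows that $e'$ is $(H/s'^2,s')$-smooth.

*First scale.* Apply the basic step to $e\equiv1$, with rates $s_0,s_1$ and core $T(s_1)$. On the core, $\varphi=1/(1-\varepsilon)$ and $\tilde\varphi=-\varepsilon/(1-\varepsilon)$. Hence

$$
\|\varphi\|_{s_0}^2=\frac{1+n_1/\tau}{(1-\varepsilon)^2},\qquad
\|\tilde\varphi\|_{s_1}^2\le4\varepsilon^2(1+s_1n_1/2).
$$

These two functions admit the constants $c_i=\sqrt M/(1-\varepsilon)$ and $c_i=\sqrt{6\varepsilon M}$. The two nonzero terms in (3) have opposite signs, and each is at most $2s_0s_1$ in absolute value. So the residual $e_1$ is $(2\varepsilon,s_1)$-smooth.

*Later scales.* Suppose that $e_j$ is $(\alpha_j,s_j)$-smooth. Apply the basic step to $e_j$, with rates $s_j,2s_j$ and core $T(s_{j+1})$. On the core,

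$$
\varphi=2e_j+\Delta e_j/s_j,\qquad\tilde\varphi=-e_j-\Delta e_j/s_j.
$$

Thus $|\varphi|\le3\alpha_j$ and $|\tilde\varphi|\le2\alpha_j$ everywhere. On the core we also have $|\Delta\varphi|\le3\alpha_js_j$ and $|\Delta\tilde\varphi|\le2\alpha_js_j$. Both squared norms are therefore at most $9\alpha_j^2(1+2s_jn_{j+1})$.

In (3) we may take $H=12\alpha_js_j^2$, so the residual $e_{j+1}$ is $(\alpha_j/48,s_{j+1})$-smooth. By induction we may take $\alpha_j=2\varepsilon\,48^{1-j}$. Since $\tau s_j\le3\cdot24^{j-1}/\varepsilon$, both functions at scale $j$ admit the constant $c_i=72\cdot2^{1-j}\sqrt{\varepsilon M}$.

At the first $j\ge1$ with $s_j>1$, the core $T(s_j)$ is the whole tree, so $e_j=0$ and the construction stops. Summing the constants completes the proof. ∎

**Proof of Theorem 5.** Put $\lambda_i=1/(1+r_i)\le\rho$ and $\nu_i=c_i/\sum_jc_j$. Let $Z$ be the Markov chain whose coordinates $Z^i$ are independent Gaussian autoregressions, with coefficients $\lambda_i$ and standard normal stationary laws. It is reversible. Its eigenvalues on the nonconstant Hermite polynomials are products of the $\lambda_i$, so they lie in $(0,\rho]$.

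The observable $f_\theta(Z)=\theta+\sum_i\sqrt{\nu_i}Z^i$ has mean $\theta$ and variance one. Given the schedule, its values on the tree form a Gaussian vector with mean $\theta\mathbf1$ and positive definite covariance $\Sigma_{uv}=\sum_i\nu_i\lambda_i^{d(u,v)}$. We claim that

$$
\mathcal E_t\ge\mathbb E\big[(\mathbf1^\top\Sigma^{-1}\mathbf1)^{-1}\big]=\mathbb E\min_{\sum w_v=1}w^\top\Sigma w. \tag{4}
$$

This is the standard Bayes bound for a Gaussian location parameter, once the states have been relabeled so that they carry no information.

Every nonatomic probability measure on a standard Borel space is carried to Lebesgue measure on $[0,1)$ by a Borel isomorphism [6, Theorem 17.41]. Let $\iota$ be such a map for the stationary law of $Z$. Cut $[0,1)$ into $B$ equal intervals. Let $\Psi$ permute them uniformly at random and rotate each by an independent uniform amount. For every $\Psi$ and $\theta$, the chain $X=\Psi(\iota(Z))$ and the observable $f_\theta\circ(\Psi\iota)^{-1}$ give a member of $\mathscr C_\tau$, with $\pi$ equal to Lebesgue measure.

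Take $\theta\sim\mathcal N(0,\beta^2)$ independently. Then $\mathcal E_t$ is at least the Bayes risk over $(\theta,\Psi)$ for the bounded loss $\min\{(\hat\theta-\theta)^2,D\}$.

The finitely many $Z_v$ are almost surely distinct, so the points $\iota(Z_v)$ occupy distinct intervals with probability tending to one as $B\to\infty$. On that event, the conditional law of $(X_v)$ given the schedule, $Z$ and $\theta$ depends only on the number of vertices. Replacing $(X_v)$ by an independent draw from this law therefore changes the Bayes risk by $o(1)$.

After this replacement, the posterior of $\theta$ is Gaussian with variance $(\beta^{-2}+\mathbf1^\top\Sigma^{-1}\mathbf1)^{-1}$. It is symmetric and unimodal, so its mean minimizes the expected loss. Letting $B$, then $D$, then $\beta$ tend to infinity proves (4).

For any weights summing to one, Lemma 11 and (2) give

$$
1=\Big(\sum_i\sum_vw_v\varphi_i(v)\Big)^2\le\Big(\sum_i\nu_iQ_w(\lambda_i)\Big)\Big(\sum_i\frac{\|\varphi_i\|_{r_i}^2}{\nu_i}\Big).
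$$

The first factor is $w^\top\Sigma w$. By (4) and Jensen's inequality,

$$
\frac1{\mathcal E_t}\le\sum_i\frac{\mathbb E\|\varphi_i\|_{r_i}^2}{\nu_i}.
$$

Hence $S_+\le(\sum_ic_i)^2\le(1+C\sqrt\varepsilon)M$, after enlarging $C$. ∎

**Proof of Proposition 6.** Fix $\lambda=1/(1+s)\in(0,1)$, and put $\tau_\lambda=(1+\lambda)/(1-\lambda)=1+2/s$. The function $\varphi(v)=\lambda^{d(v,T(s))}$ is at least $1/e$, and $\|\varphi\|_s^2=1+n_t(\lfloor1/s\rfloor)/\tau_\lambda$. Also $\lfloor1/s\rfloor+1\ge\tau_\lambda/3$. For nonnegative weights, (2) and Jensen's inequality give

$$
\liminf_{t\to\infty}t\,\mathbb EQ_w(\lambda)\ge\frac{e^{-2}\tau_\lambda^2}{k\tau_\lambda+3N}.
$$

This also holds at $\lambda=0$, because $Q_w(0)\ge1/(1+n_t(0))$. The right side is convex in $\tau_\lambda$. Integrating against $\nu_f$ and applying Fatou's lemma and Jensen's inequality gives the result. ∎

## Appendix B: proof of Theorem 8

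Put $N=m+1/\delta$. In this appendix, constants depend only on $g$.

Extend the schedule to all real times and run it backward. A thread then performs a write, a *ride* with duration of density $g$, a read, and a pause of length $\delta$, and repeats. A line of ancestry becomes a particle. It rides a thread until that thread's read, drops into the register, and boards the next thread to write. After a drop it waits at most $\delta$. Particles that are in the register together merge.

For a step $v$, let $\mathcal G_v$ be generated by the complete schedules of all other threads, and by the schedule of its own thread at real times at least $W_v$. A reversed stationary renewal process is again one, so

$$
\text{given }\mathcal G_v,\text{ the duration }W_v-R_v\text{ has density }g. \tag{5}
$$

Here steps are counted backward from a fixed time. Whether a particle that has already been launched boards $v$ is determined by $\mathcal G_v$.

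**Lemma 12.** Launch one particle in the register and one on each thread that is computing at a fixed time. The expected number of particles after running backward for time $s$ is at most $1+CN/(1+s)$.

*Proof.* All times in this proof are measured backward. Condition on the history up to a fixed moment, called time zero, at which there are $k\ge2$ particles. We show that the expected number of mergers within a constant time is at least $c(k-1)^2/N$. Put

$$
\omega=b-a,\qquad\kappa=\min\{a/2,\omega/4\},\qquad h=\lceil4(b+1)/\omega\rceil,\qquad z=\kappa+h(a+b)/2.
$$

Then $\delta\le\kappa/2$. Call a particle *young* at time $z$ if its current ride began in $[z-\kappa,z]$.

*Aligning the particles.* A particle next boards at some time $U\le b+\delta$. Put $\ell=(a+b)/2-U/h$ and $z_j=U+j\ell$. Then $\ell\in[a+\omega/4,(a+b)/2]$ and $z_h=z-\kappa$.

A ride beginning in $[z_j,z_j+\kappa]$ ends in $[z_{j+1},z_{j+1}+\kappa/2]$ when its duration falls in a certain interval of length $\kappa/2$. That interval lies within $[\ell-\kappa,\ell+\kappa/2]\subset[a,b]$. The next ride then begins in $[z_{j+1},z_{j+1}+\kappa]$. After $h$ such rides, the particle is young at time $z$.

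For two particles, apply (5) to these at most $2h$ rides in the order in which they begin, stopping if the particles merge. With probability at least $p_0=(g_-\kappa/2)^{2h}$, they have merged by time $z$ or are both young.

Fix $\lfloor k/2\rfloor$ disjoint pairs of particles. Let $M_1$ count all mergers up to time $z$, and let $Y$ count the distinct young particles. At most $M_1$ of the pairs have merged. If $j\ge1$ pairs consist of two distinct young particles, then $Y\ge2j-M_1$, and so $j\le Y-1+M_1$. It follows that

$$
2\,\mathbb EM_1+\mathbb E(Y-1)_+\ge p_0\lfloor k/2\rfloor. \tag{6}
$$

*Merging the young particles.* Condition on the history up to time $z$. The young particles drop at independent times, each with density at least $g_-$ on $[z+a,z+b-\kappa]$. Let $J=(z+a,z+a+\omega/2]$, and let $Y'$ count those whose ride outlasts $J$. Each does so with probability at least $g_-\omega/4$, so $\mathbb E[Y'(Y'-1)]\ge cY(Y-1)$.

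The interval $J$ contains at most $mb/a$ writes. Divide it into $q=\lceil2mb/a+\omega/(2\delta)\rceil$ cells of equal length $\eta$. Then $\eta\le\delta$, and $\eta$ has order $1/N$. At least half of the cells contain no write. Each write follows a read by exactly $\delta$, so whether a cell contains a write is known when the cell begins.

Suppose that $y$ young particles are still on their rides when a cell without writes begins. They drop during the cell independently, each with probability at least $g_-\eta$. Since $g_-\eta\le1/(4m)$, the probability that at least two drop is at least $cy(y-1)\eta^2$. Two drops in this cell force a merger.

We always have $y\ge Y'$. Summing over cells, the expected number of mergers in $J$ is at least

$$
c\,\frac q2\,\eta^2\,\mathbb E[Y'(Y'-1)]\ge\frac{c'}N\,Y(Y-1).
$$

Combine this with (6), Jensen's inequality, and $k-1\le N$. The expected number of mergers by time $z+b$ is at least $c(k-1)^2/N$, as claimed.

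Finally, let $1+e_j$ be the expected number of particles after time $j(z+b)$. Jensen's inequality gives $e_{j+1}\le e_j-ce_j^2/N$, and hence $1/e_{j+1}\ge1/e_j+c/N$. Since $e_0\le N$, we obtain $e_j\le N/(1+cj)$. ∎

**Upper bound on the speedup.** We return to real time. Whether a write $v$ is counted by $n_t(L)$ is determined by $\mathcal G_v$. By (5), $\mathbb En_t(L)$ equals the expected total duration of the counted steps.

Suppose that a counted step $v$ is in progress at time $y$. It has a descendant, or is itself a write, after time $y+aL$. One of the particles launched at time $y+aL$ is therefore riding $v$ at time $y$. Integrating over $y\in(-b,t)$ and using Lemma 12 gives

$$
\mathbb En_t(L)\le(t+b)\Big(1+\frac{CN}{1+aL}\Big).
$$

The schedule thus has profile $(1,CN)$. Theorem 5 with $\varepsilon=\min\{1/2,x^{2/3}\}$ gives $S_+\le1+C(x^{1/3}+x)$. The schedule also has profile $(m,0)$, so $S_+\le m$.

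**Lower bound on the speedup.** A write occurs between $a$ and $b+\delta$ after a non-root parent, and children of the root are written by time $b+\delta$. The last write therefore has at least $t/(b+\delta)-O(1)$ ancestors. Averaging over them gives $S_-\ge1/(b+\delta)$ by (1).

It remains to show that $S_-\ge c\min\{m,N/\tau\}$. The number of writes has order $mt$. By (1) with equal weights, it suffices to prove

$$
\mathbb E\sum_{u,v\ne0}\rho^{d(u,v)}\le Cmt\tau+\frac{Cm^2t\tau^2}N+O(1), \tag{7}
$$

where the last term is bounded as $t\to\infty$.

Pairs in which one vertex equals the other or is its ancestor contribute at most $\tau n_t(0)$. Pairs whose latest common ancestor is the root contribute at most $(\sum_u\rho^{d(0,u)})^2=O(1)$.

In every other pair, $u$ and $v$ descend from, or equal, distinct siblings $u'$ and $v'$ with a non-root parent. By symmetry, we may assume $W_{v'}<W_{u'}$ at the cost of a factor of two. The siblings belong to different threads. Their reads are within $\delta$ of each other, with no write between them. Moreover $W_{v'}>W_{u'}-b-\delta$.

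Let $I_j=(j,j+1]$. Label each write in $I_j$ by its thread and its backward rank among that thread's writes in $I_j$. Each window needs at most $Cm$ labels. Fix labels for $u$ and $v$, and fix a window $I_i$. We claim that such siblings exist with $W_{u'}\in I_i$ with probability at most $C/N$.

Let $\Gamma_\ell(y)$ be the Lebesgue measure of the set of $y'\in[y-\delta,y+\delta]$ such that at most $\ell$ threads write strictly between $y$ and $y'$. By stationarity and independence of the threads,

$$
\mathbb E\Gamma_2(y)=2\int_0^\delta\mathbb P\Big(\operatorname{Bin}\big(m,\tfrac s{1+\delta}\big)\le2\Big)\,\mathrm ds
\le\min\Big\{2\delta,\frac{6(1+\delta)}{m+1}\Big\}\le\frac CN.
$$

Call $(u',v')$ a *candidate* if its members lie on the ancestral lines of $u$ and $v$ respectively, belong to different threads, and satisfy $W_{u'}\in I_i$ and $W_{u'}-b-\delta<W_{v'}<W_{u'}$. There are at most $C$ candidates, and being one is determined by $\mathcal G_{v'}$.

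For a candidate to be a pair of siblings, $R_{v'}$ must lie within $\delta$ of $R_{u'}$, and no thread other than that of $v'$ may write in between. This confines $R_{v'}$ to a $\mathcal G_{v'}$-measurable set of measure at most $\Gamma_1(R_{u'})$. By (5), the probability in the claim is at most

$$
C\,\mathbb E\sum_{u'}\Gamma_1(R_{u'}),
$$

where the sum runs over the at most $C$ vertices of the ancestral line of $u$ that are written in $I_i$.

Ignoring the thread of $u'$ replaces $\Gamma_1$ by a $\mathcal G_{u'}$-measurable function lying between $\Gamma_1$ and $\Gamma_2$. A second use of (5) bounds the last display by

$$
C\int_{i-b}^{i+1}\mathbb E\Gamma_2(y)\,\mathrm dy\le\frac CN,
$$

which proves the claim.

If $W_u\in I_j$, $W_v\in I_{j'}$ and $W_{u'}\in I_i$, then $d(u,v)\ge c(|j-i|+|j'-i|)-C$. Also $\rho\ge1/2$ and $\sum_j\rho^{c|j-i|}\le C\tau$. Summing over the labels and over $i,j,j'$ gives the middle term of (7). ∎

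## Appendix C: proof of Theorem 10

**Upper bound.** Every step lasts at least one unit of time, so each interval $(x-1,x]$ contains at most $m$ writes. In particular, $S_+\le m$.

We start with a birthday estimate. Fix $\ell\le m$ writes in $(x-1,x]$. Their reads lie in $(x-4,x-1]$. For each register, cut this interval on a grid of mesh at most $r/m$, and also at the writes to that register. This makes at most $7m$ cells in total, and reads in the same cell have the same parent. A given read falls in a given cell with probability at most $r/(\sigma m)$.

Suppose that the reads fall in a certain cell with probabilities $p_i$. Put $\mu=\sum_ip_i$, and let $Z$ count the reads in that cell. Then

$$
\mathbb E(Z-1)_+=\mu-1+\prod_i(1-p_i)\ge\mu-1+e^{-\mu}-\frac12\sum_ip_i^2.
$$

The function $\mu-1+e^{-\mu}$ is convex and is at least $\mu^2/3$ on $[0,1]$. Summing over cells, the expected difference between $\ell$ and the number of distinct parents is at least $\ell^2/(21m)-\ell r/(2\sigma m)$. This difference is also nonnegative, so its expectation is at least

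$$
\frac{(\ell-21r/\sigma)_+^2}{42m}. \tag{8}
$$

Now fix an integer $y$, and regard the root as written at time $-\infty$. Call a vertex *surviving* if it or one of its descendants is written after time $y$. For integers $x\le y$, let $\mathcal A_x$ consist of the vertices written by time $x$ that have a surviving child written after time $x$.

The set $\mathcal A_x$ is determined by the reads of the steps written after $x$. The set $\mathcal A_{x-1}$ is obtained from it by replacing each member written in $(x-1,x]$ with its parent. Every member of $\mathcal A_x$ is either written in $(x-3,x]$ or held by a register at time $x-3$. Hence $|\mathcal A_x|\le4m$, and one of the three unit windows in $(x-3,x]$ contains at least $(|\mathcal A_x|-r)/3$ members.

These members remain until their window is processed, and their reads are independent of everything revealed before then. Put $e_j=\mathbb E|\mathcal A_{y-3j}|$. By (8) and Jensen's inequality,

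$$
e_{j+1}\le e_j-\frac{(e_j-64r/\sigma)_+^2}{378m},
\qquad\text{and so}\qquad
e_j\le\frac{64r}\sigma+\frac{378m}{j+1}.
$$

A write in $(x-1,x]$ with a descendant $L\ge1$ generations below it belongs to $\mathcal A_x$ for $y=x+L-1$. Summing over $x=1,\dots,\lceil t\rceil$ shows that the timetable has profile $(64r/\sigma,Cm)$. Theorem 5 with $\varepsilon=1/2$ gives the upper bound.

**Lower bound.** We give two timetables and average all writes in each. As in Appendix B, pairs whose latest common ancestor is the root contribute $O(t^{-2})$ to the mean squared error.

The first uses $k=\min\{m,r\lfloor1/\sigma\rfloor\}$ threads. Give each a different pair consisting of a register and a slot $i\in\{0,\dots,\lfloor1/\sigma\rfloor-1\}$. For $j\ge1$, the thread reads its register at a uniform time in

$$
\big(2(j-1)+i\sigma,\ 2(j-1)+(i+1)\sigma\big)
$$

and writes to it at time $2j+i\sigma$. After its first step, each thread reads its own previous write. The tree consists of $k$ paths joined at the root, and (1) gives $S_-\ge k/2$.

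For the second, we may assume that $m\ge2$ and, by leaving one thread idle, that $m$ is even. Use one register and let the threads write in rotation. Write number $v$ occurs at time $W_v=2v/m$, and $R_v$ is uniform on $(W_v-2,W_v-1)$. The parents are then independent, with $p(v)$ uniform on $\{v-m,\dots,v-m/2-1\}$, where nonpositive indices stand for the root.

Trace the ancestral lines of $u\ne v$ by always moving the one with the larger index. They meet after $d(u,v)$ moves. Each move produces a meeting away from the root with probability at most $2/m$. A meeting on move $j$ requires $|u-v|\le jm$. For each $u$, the expected contribution of these pairs and of $v=u$ to $\sum_v\rho^{d(u,v)}$ is therefore at most

$$
1+\sum_{j\ge1}2jm\cdot\frac2m\,\rho^j=1+\frac{4\rho}{(1-\rho)^2}=\tau^2.
$$

There are $\lfloor mt/2\rfloor$ writes, so (1) gives $S_-\ge m/(2\tau)$. The better of the two timetables satisfies $S_-\ge c\min\{m,\ r/\sigma+m/\tau\}$. ∎
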